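# Local Quantum Memory Collapses the Copy-Complexity Hierarchy for Typical Pure States

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the copy complexity of certifying a Haar-typical $n$-qudit pure state when each site may jointly measure its own qudits from several copies. Without such memory, the cost of separating fidelity $a$ from fidelity $b$ is a power of $n$ whose exponent diverges as the thresholds approach each other. With memory, only two phases remain. For local dimension $d$, a constant number of copies suffices if $b<a\,d^{-\lfloor\log_d(1/a)\rfloor}$, and $\Theta(\log n)$ copies are necessary and sufficient otherwise. In particular, every gap can be resolved at constant cost when $a>1/d$. Measuring at most two copies at a time already estimates the fidelity to any accuracy $\varepsilon$ from $\mathrm{poly}(1/\varepsilon)\log n$ copies. The protocols are nonadaptive and use no gates between sites. The lower bound allows unlimited local memory and adaptation between batches, and arises from resetting a few qudits at an unknown location.

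**Introduction.**—Tolerant certification asks whether the fidelity of a prepared state with a known pure target is at least $a$ or at most $b$. When the qudits belong to separate laboratories, or when gates between them are the objects under test, the measurements should be local.

Huang, Preskill, and Soleimanifar certified almost all targets with single-qubit measurements [1], and Gupta, He, and O'Donnell covered every target by using feedback [2]. Both tests need $a$ to approach one as the system grows. Later work obtained constant-copy tests for typical targets when $(1-a)/(1-b)$ is a sufficiently small constant [3–5].

Cao and Bai then found the optimal cost for all fixed thresholds, for product measurements on one copy at a time [6]. It is $\Theta(n^r\log(1/\delta))$, where the integer $r$ depends on $g=(a-b)/(1-b)$. The exponent vanishes exactly when $g>1/(d+1)$ and grows like $\log(1/g)$. Hence no fidelity estimator in their model uses $\mathrm{poly}(n,1/\varepsilon)$ copies. The remedy they give is to entangle different sites during readout.

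A site can instead store its qudits from several copies and measure them together, which keeps the test local. This is known to improve the verification of Bell pairs [7] and of graph and GHZ-like states [8]. The latter work also treats $k$ copies as one state of local dimension $d^k$. However, those targets already admit constant-copy verification without memory. For a typical target, the theorems of Ref. [6] cannot be applied in dimension $d^k$, because a tensor power is not Haar-typical.

We ask how much of the polynomial hierarchy survives local memory. We show that it is replaced by a single transition between constant and logarithmic cost, and we locate the transition exactly.

**Tolerant certification with local memory.**—Fix $d\ge2$ and a known target $P=|\psi\rangle\langle\psi|$ on $n$ qudits. Given independent copies of an unknown state $\rho$, with $F(\rho)=\operatorname{Tr}(P\rho)$, we must distinguish

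$$H_0:F(\rho)\ge a,\qquad H_1:F(\rho)\le b,\qquad 0<b<a\le1,$$

with both error probabilities at most $\delta$.

A protocol proceeds in rounds. Each round takes a *batch* of $k$ fresh copies, and every site applies an arbitrary POVM to its own $k$ qudits. The batch is then discarded. The batch size and the POVMs may depend on the target, on shared randomness, and on all earlier rounds. There is no feedback within a round, and classical computation is free. Fixing $k=1$ gives the model of Ref. [6], and a single large batch allows any local collective measurement.

Let $N_{\max}$ be the optimal number of copies guaranteed on every run. Let $N_{\exp}\le N_{\max}$ be the optimal worst-case expected number. A family of target sets is *Haar-typical* if its Haar measure tends to one. All families below have measure $1-e^{-\Omega(n)}$.

**The exact phase boundary.**—Our main result covers every pair of thresholds.

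**Theorem 1 (Optimal copy complexity with local memory).** *Fix $d\ge2$ and $0<b<a\le1$, and put $w=\lfloor\log_d(1/a)\rfloor$. There is a Haar-typical family $(\mathcal G_n)$ such that, for every fixed $\delta_\star<1/2$, both $N_{\exp}$ and $N_{\max}$ are*

$$\begin{cases}\Theta\big(\log(1/\delta)\big),& b<a\,d^{-w},\\[2pt] \Theta\big(\log(n/\delta)\big),& b\ge a\,d^{-w},\end{cases}$$

*uniformly over $\psi\in\mathcal G_n$ and $0<\delta\le\delta_\star$ as $n\to\infty$. The upper bounds use nonadaptive, target-independent measurements, with batch size independent of $n$ and $\delta$.*

For qubits, the theorem reads as follows.

| Acceptance threshold | Constant cost | Logarithmic cost |
|---|---|---|
| $1/2<a\le1$ | every $b<a$ | never |
| $1/4<a\le1/2$ | $b<a/2$ | $b\ge a/2$ |
| $1/8<a\le1/4$ | $b<a/4$ | $b\ge a/4$ |

The logarithmic upper bound needs only the smallest possible memory, and it holds even when the accuracy shrinks with $n$.

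**Theorem 2 (Fidelity estimation from pairs of copies).** *For each $d\ge2$ there are a constant $C$ and a Haar-typical family with the following property. For every target in the family, every $\rho$, and all $0<\varepsilon,\delta<1/2$, a nonadaptive protocol with batches of size at most two estimates $F(\rho)$ to within $\varepsilon$, with failure probability at most $\delta$, from $C\varepsilon^{-C}\log(n/\delta)$ copies.*

Above fidelity $1/d$, the constant-copy test is simple. Each site measures its $k$ qudits in a Haar-random basis, and the record is scored by its probability under $\psi^{\otimes k}$, as in linear cross-entropy benchmarking [9].

**Proposition 3.** *For fixed $k$ and Haar-typical targets, this test certifies with $O(\log(1/\delta))$ batches whenever*

$$\frac{a^k-b^k}{1-b^k}>\frac1{d^k+1}.$$

If $a>1/d$, this condition holds for all large $k$. For qubits with $(a,b)=(0.96,0.95)$, which costs $\Theta(n)$ copies without memory [6], it holds at $k=3$.

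To see where the boundary comes from, let $G(T)$ be the weight of $\rho$ on errors confined to the set of sites $T$, so that $G(\emptyset)$ is essentially the fidelity. Our constant-copy statistics see the profile $d^{-|T|}G(T)$ only up to a shift $T\mapsto T\triangle T_0$. A profile value of at least $a$ can occur only where $|T|\le w$, and it forces $G(\emptyset)\ge a\,d^{-w}$.

The ambiguity is physically realized. Resetting $w$ qudits of the target gives fidelity about $d^{-2w}$. Mixing the target equally with $d^w-1$ unrelated states gives fidelity about $d^{-w}$. We prove that these cases cannot be distinguished with $o(\log n)$ copies when the reset location is unknown.

**Discussion.**—The polynomial cost of tolerant local certification comes from measuring copies separately. Two-copy memory reduces it exponentially. A larger fixed memory removes the dependence on $n$ wherever unlimited memory can.

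The constants are not optimized, and for $a\le1/d$ the constant-copy test uses a compactness argument. Our lower bound does not cover feedback between sites within a batch. Whether such feedback moves the boundary remains open.

**References**

1. H.-Y. Huang, J. Preskill, and M. Soleimanifar, *Certifying almost all quantum states with few single-qubit measurements*, FOCS 2024.
2. M. Gupta, W. He, and R. O'Donnell, arXiv:2506.11355.
3. A. Coladangelo, J. Li, J. Slote, and E. Wu, arXiv:2602.11616.
4. A. Coladangelo, J. Li, and J. Slote, arXiv:2607.27184.
5. Z. Du et al., *Certifying localizable quantum properties with constant sample complexity*, preprint.
6. Y. Cao and G. Bai, *Sharp transitions of copy complexity in local certification of typical pure states*, arXiv:2611.34742.
7. J. Miguel-Ramiro, F. Riera-Sàbat, and W. Dür, Phys. Rev. Lett. **129**, 190504 (2022).
8. S. Chen, W. Xie, P. Xu, and K. Wang, arXiv:2312.11066.
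9. F. Arute et al., Nature **574**, 505 (2019).
10. U. Haagerup and G. Pisier, Duke Math. J. **71**, 889 (1993).
11. A. S. Bandeira, K. Lucca, P. Nizić-Nikolac, and R. van Handel, arXiv:2412.18468.
12. S. Janson, *Gaussian Hilbert Spaces* (Cambridge University Press, 1997).
13. H.-Y. Huang, R. Kueng, and J. Preskill, Nat. Phys. **16**, 1050 (2020).
14. E. Fischer, G. Kindler, D. Ron, S. Safra, and A. Samorodnitsky, J. Comput. Syst. Sci. **68**, 753 (2004).
15. S. T. Flammia and R. O'Donnell, Quantum **5**, 549 (2021).

---

# Supplemental Material

## I. Conventions and Gaussian estimates

Put $D=d^n$ and $P_s=|s\rangle\langle s|$. Positive constants $c,C$ may change between occurrences and never depend on $n,\psi,\rho,\delta$. We take $n$ sufficiently large. By the median of means, $O((1+V/\varepsilon^2)\log(1/\delta))$ samples estimate a mean to within $\varepsilon$ with failure probability $\delta$, where $V$ bounds the variance.

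Tensors carry the Euclidean norm and matrices the operator norm. For a unit tensor $s$, let $s_U$ be its reduced density matrix on a set $U$ of legs.

**Lemma S1.** *Contract some legs of finitely many unit tensors in pairs, never joining two legs of the same tensor. The result has norm at most one. If two of the tensors, $s$ and $y$, are joined exactly along $U$, its squared norm is at most $\operatorname{Tr}(s_Uy_U^{\mathsf T})$.*

*Proof.* Merging two tensors along all their common legs is a matrix product, so Euclidean norms are submultiplicative. Merging $s$ with $y$ gives squared norm $\operatorname{Tr}(s_Uy_U^{\mathsf T})$. Merge the other tensors one at a time. ∎

Let $z\sim\mathcal N_{\mathbb C}(0,\mathbb I_D)$. Then $\psi=z/\|z\|$ is Haar distributed, and

$$\big|\|z\|^2/D-1\big|\le D^{-1/4}\tag{S1}$$

except with probability $D^{-1/2}$.

Inserting $z$ or $\bar z$ into $\ell$ legs of a tensor $T$ gives a polynomial. By Wick's theorem, it is the sum of the normal-ordered polynomials ${:}T'{:}$ over all *contractions* $T'$ of $T$. A contraction joins some $z$-legs to $\bar z$-legs, possibly none. When several independent Gaussian vectors are inserted, only legs carrying the same vector are joined. For scalar polynomials and $p\ge2$, Gaussian hypercontractivity [12] gives

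$$\|{:}T{:}\|_{L^p}\le(p\ell)^{\ell/2}\|T\|.\tag{S2}$$

Suppose $T$ also has a row index and a column index. A *flattening* is a matrix obtained by adjoining each of the $\ell$ legs to one of these indices. For fixed $\ell$ and dimensions $e^{O(n)}$,

$$\mathbb E\|{:}T{:}\|\le Cn^{\ell/2}\max\{\|A\|:A\text{ is a flattening of }T\}.\tag{S3}$$

With independent Gaussian vectors $z_1,\dots,z_\ell$ in the legs, this is the iterated noncommutative Khintchine inequality [10], [11, Theorem 2.4], applied to real and imaginary parts. Equation (S3) follows by Jensen's inequality, because conditioning that decoupled polynomial on $z=\ell^{-1/2}\sum_jz_j$ gives $\ell^{-\ell/2}{:}T{:}$.

## II. Uniform score bounds for tensor powers

### A. Kernels and local measurements

Fix a batch size $k$, and put $q=d^k$ and $Q=D^k$. A Weyl operator is a tensor product of generalized Pauli matrices, and its support is the set of nonidentity factors. A *kernel* is a function $\chi$ from subsets of $[k]$ to $[-1,1]$. It defines a self-adjoint map on the operators of one site,

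$$\Lambda_\chi(Y)=\sum_V\chi(\operatorname{supp}V)\,VYV^\dagger,$$

where $V$ runs over the $q^2$ Weyl operators on $k$ qudits.

Call $\chi$ *admissible* if some probability measure $\mu\ge\frac12\mu_{\rm Haar}$ on unit vectors of $\mathbb C^q$ satisfies

$$\mathbb E_\mu P_s=\mathbb I/q,\qquad q^2\,\mathbb E_\mu[P_sYP_s]=\Lambda_\chi(Y).$$

Its measurement applies the POVM $qP_s\,\mu(ds)$ at every site. Haar measure has $\Lambda(Y)=\frac q{q+1}(Y+\operatorname{Tr}(Y)\mathbb I)$. Its kernel $\chi_{\rm H}$ equals $1$ on $\emptyset$ and $1/(q+1)$ elsewhere.

In general, expanding $P_s$ in Weyl operators gives $\chi(\operatorname{supp}V)=\mathbb E_\mu|\langle s|V|s\rangle|^2$. Since $\mu\ge\frac12\mu_{\rm Haar}$, admissibility implies

$$\chi(\emptyset)=1,\qquad 0\le\chi(X)\le\tfrac23\quad(X\ne\emptyset),\qquad\Lambda_\chi\succeq\tfrac13 .$$

The first two moments of our scores involve the local tensors

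$$T^{(p)}=q\,\mathbb E_\mu\big[P_s\otimes\bar s^{\otimes p}\otimes s^{\otimes p}\big],\qquad p=1,2.$$

Here $P_s$ supplies the row and column. Each $\bar s$ has $k$ legs receiving $z$, and each $s$ has $k$ legs receiving $\bar z$. Call a contraction *plain* if it consists only of whole inner products $\langle s|s\rangle$. The *principal* flattening of $T^{(1)}$ adjoins all $z$-legs to the row and all $\bar z$-legs to the column.

**Lemma S2.** *There is $\kappa<1$, depending only on $d$ and $k$, that bounds the norm of every flattening of every contraction of $T^{(1)}$ and $T^{(2)}$, with two exceptions: plain contractions yielding $\mathbb I$, and principal flattenings of plain contractions yielding $T^{(1)}$.*

*Proof.* A flattening has the form $A=q\,\mathbb E[P_s\otimes Y_s]$, with $\|Y_s\|\le1$ by Lemma S1. For unit vectors $\xi,\eta$, put $\xi_s=(\langle s|\otimes\mathbb I)\xi$, and define $\eta_s$ likewise. Then

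$$\langle\eta|A|\xi\rangle=q\,\mathbb E\langle\eta_s|Y_s|\xi_s\rangle,\qquad q\,\mathbb E\|\xi_s\|^2=q\,\mathbb E\|\eta_s\|^2=1.$$

Thus $\|A\|\le1$ for every measure with $\mathbb EP_s=\mathbb I/q$. By convexity, and because there are finitely many flattenings, it suffices to prove strict inequality for Haar measure.

Suppose $\langle\eta|A|\xi\rangle=1$. Then $Y_s\xi_s=\eta_s$ and $\|\xi_s\|=\|\eta_s\|$ almost surely. Since $\xi_s\ne0$ almost surely, $\|Y_s\|=1$ almost surely.

Compute $\|Y_s\|$ by attaching unit row and column tensors. If some factor $s$ or $\bar s$ has two different neighbors, Lemma S1 gives $\|Y_s\|^2\le\|s_U\|$ for a nonempty proper set $U$. This is almost surely less than one. If two factors are joined through a nontrivial permutation $\tau$ of their legs, then $\|Y_s\|\le|\langle s|\tau|s\rangle|<1$ almost surely.

The contraction is therefore plain, and $Y_s=|u(s)\rangle\langle v(s)|$, where $u$ and $v$ are tensor products of factors $s,\bar s$. By continuity, $\xi_s\parallel v(s)$ and $\eta_s\parallel u(s)$ for every $s$.

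Suppose $v$ has at least two factors. For orthonormal $s,s'$, the vectors $v(s)$, $v(s')$, and $v((s+s')/\sqrt2)$ are linearly independent. Antilinearity of $s\mapsto\xi_s$ forces $\xi_s=0$ for all $s$, a contradiction. The same argument applies to $u$.

Only $Y_s=1$, $Y_s=P_{\bar s}$, and $Y_s=P_s$ remain. The first two are the stated exceptions. The third has $\|A\|=2/(q+1)<1$. ∎

### B. Means and variances

Fix a largest batch size $\bar k$. Choose $L=\lfloor c_0n\rfloor$, with $c_0>0$ so small that the number $m_L$ of $n$-qudit Weyl operators with support of size at most $L$ satisfies $m_L^{\bar k}\le D^{1/8}$. Define the *error distribution*

$$\pi(S)=\frac1{1+D^{-1/4}}\sum_{\operatorname{supp}W=S}\langle\psi|W^\dagger\rho W|\psi\rangle\qquad(|S|\le L),$$

and put $\pi(S)=0$ for larger $S\subseteq[n]$.

Distinct vectors $W\psi$ have mean squared overlap $1/(D+1)$. By Markov's inequality, the Gram matrix of these $m_L$ vectors is within $D^{-1/4}$ of the identity, except with probability $D^{-1/4}$. We work on this event. Then, for every $\rho$,

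$$\sum_S\pi(S)\le1,\qquad \pi(\emptyset)=\frac{F(\rho)}{1+D^{-1/4}}.$$

For kernels $\chi,\chi'$ and $J\subseteq[n]$, define

$$\Xi_J(\chi,\chi')=\sum_{S_1,\dots,S_k}\pi(S_1)\cdots\pi(S_k)\prod_{i\notin J}\chi(X_i)\prod_{i\in J}\chi'(X_i),\qquad X_i=\{j:i\in S_j\}.\tag{S4}$$

Write $\Xi(\chi)$ when $J=\emptyset$.

For admissible $\chi$, we invert the measurement on $J$, as in classical shadows [13]. Put $K(s)=\Lambda_{\chi'}\Lambda_\chi^{-1}(P_s)$, and define $\lambda$ by $\Lambda_{\chi'}(\mathbb I)=q\lambda\mathbb I$. A record $\mathbf s=(s_1,\dots,s_n)$ of the measurement of $\chi$ receives the score

$$f(\mathbf s)=Q\,\Big\langle\psi^{\otimes k}\Big|\bigotimes_{i\notin J}P_{s_i}\otimes\bigotimes_{i\in J}K(s_i)\Big|\psi^{\otimes k}\Big\rangle-\lambda^{|J|}.$$

**Proposition S3.** *There are $c,C>0$, depending only on $d$ and $\bar k$, with the following property. Fix $k\le\bar k$, an admissible $\chi$, a kernel $\chi'$, and a set $J$ with $|J|\le cn$. Outside a set of targets of measure $e^{-cn}$, every $\rho$ satisfies*

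$$|\mathbb E[f\mid\rho]-\Xi_J(\chi,\chi')|\le e^{-cn},\qquad\operatorname{Var}(f\mid\rho)\le C^{|J|+1}.$$

*Proof.* We adapt the split into low and high Weyl weights used for one copy in Ref. [6]. At a site in $J$ we have $q^2\mathbb E[P_s\operatorname{Tr}(K(s)Y)]=\Lambda_{\chi'}(Y)$. Hence

$$\mathbb E[f\mid\rho]=\operatorname{Tr}\big[\rho^{\otimes k}B(\sqrt D\psi)\big]-\lambda^{|J|},\qquad B(z)=\frac1Q\sum_{W_1,\dots,W_k}c_{\mathbf W}\bigotimes_{j=1}^kW_jzz^\dagger W_j^\dagger.\tag{S5}$$

Here $c_{\mathbf W}$ is the product of kernels in Eq. (S4) at $S_j=\operatorname{supp}W_j$. Let $B_{\rm low}$ retain the terms with all $|S_j|\le L$. Its contribution to the mean is $(1+D^{-1/4})^k\,\Xi_J$.

Apply Wick's theorem to $B-B_{\rm low}$. The coefficient tensor of $B$ is a product over sites, equal to $T^{(1)}$ outside $J$ and of bounded norm on $J$. Its complete plain contraction is $\lambda^{|J|}\mathbb I$. Apart from this term and the principal flattening, Lemma S2 bounds all flattenings of all contractions by $C^{|J|}\kappa^{n-|J|}$.

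A single term of $B_{\rm low}$ consists of $2k$ unitary matrices with a coefficient of modulus at most $D^{-k}$. Joining two legs merges two of these matrices into a unitary running from the row to the column. In a flattening, a unitary contributes $\sqrt D$ if both its indices lie on the same side, and $1$ otherwise. Thus every flattening of every contraction of $B_{\rm low}$, other than the principal one, has norm at most $m_L^kD^{-1/2}\le D^{-3/8}$.

The principal flattening of $B-B_{\rm low}$ is diagonal in the orthonormal basis of vectorized Weyl operators. Its nonzero eigenvalues are the omitted coefficients $c_{\mathbf W}$, which have modulus at most $(2/3)^{L-|J|}$. For small $c$, Eq. (S3) now gives

$$\mathbb E\big\|B(z)-B_{\rm low}(z)-\lambda^{|J|}\mathbb I\big\|\le e^{-3cn}.$$

Markov's inequality, Eq. (S1), and $|\lambda|\le q$ prove the estimate for the mean.

For the variance, first take $J=\emptyset$ and put $f_0=f+1$. The second moment of $f_0$ on any input is an expectation value of $M(\sqrt D\psi)$, where

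$$M(z)=Q\,\mathbb E_{\mu^{\otimes n}}\big[P_{\mathbf s}\,|\langle\mathbf s|z^{\otimes k}\rangle|^4\big].$$

Its coefficient tensor is $(T^{(2)})^{\otimes n}$. Two plain contractions yield $\mathbb I$, and four yield $(T^{(1)})^{\otimes n}$. Lemma S2 and Eq. (S3) show that $M-2\mathbb I-4(B-\mathbb I)$ has exponentially small expected norm. The Gram bound gives $\|B_{\rm low}\|\le1+o(1)$. Therefore $\|M(\sqrt D\psi)\|\le7$, except with exponentially small probability.

For general $J$, we have $\|K(s)\|\le3q^2$. So $|f+\lambda^{|J|}|$ is at most $(3q^3)^{|J|}$ times the average of $f_0$ over fresh $\mu$-samples at the sites in $J$. Resampling amounts to replacing those sites of the input by maximally mixed states. Jensen's inequality bounds the variance by $7(3q^3)^{2|J|}$. ∎

*Proof of Proposition 3.* Equation (S4) gives

$$\pi(\emptyset)^k\le\Xi(\chi_{\rm H})\le\pi(\emptyset)^k+\frac{1-\pi(\emptyset)^k}{d^k+1}.$$

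Under the stated condition, the two hypotheses give ranges separated by a constant. Apply Proposition S3 and the median of means. ∎

## III. Constant-copy certification

### A. Kernels beyond the admissible range

For $R\subseteq[k]$, define

$$\chi_R(X)=(1-\theta_R)\mathbf 1_{X\subseteq R}+\theta_R\mathbf 1_{X\subseteq R^c},\qquad\theta_R=\frac{d^{|R|}}{d^{|R|}+d^{|R^c|}}.$$

**Lemma S4.** *Fix $\varepsilon>0$ and a convex combination $\chi$ of the kernels $\chi_R$. For Haar-typical targets, $O(\log(1/\delta))$ nonadaptively measured batches estimate $\Xi(\chi)$ to within $\varepsilon$, with failure probability at most $\delta$.*

*Proof.* On $\mathbb C^q\otimes\mathbb C^q$, let $\mathbb F_R$ swap the qudits indexed by $R$, and put

$$\Omega_R=\frac{\mathbb F_R+\mathbb F_{R^c}}{q\,(d^{|R|}+d^{|R^c|})}.$$

This Hermitian operator is supported on the symmetric subspace and has marginal $\mathbb I/q$. The identity

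$$\operatorname{Tr}_2[\mathbb F_{R^c}(\mathbb I\otimes Y)]=\mathbb I_R\otimes\operatorname{Tr}_RY=d^{-|R|}\sum_{\operatorname{supp}V\subseteq R}VYV^\dagger$$

gives $q^2\operatorname{Tr}_2[\Omega_R(\mathbb I\otimes Y)]=\Lambda_{\chi_R}(Y)$.

The operators $P_s\otimes P_s$ span the Hermitian operators on the symmetric subspace. The convex combination of the $\Omega_R$ corresponding to $\chi$ therefore equals $\mathbb E_{\rm Haar}[h(s)P_s\otimes P_s]$ for some continuous real $h$. The measures $(1-t+th)\mu_{\rm Haar}$ show that $\chi_t=(1-t)\chi_{\rm H}+t\chi$ is admissible for $t$ in some interval $[0,t_0]$ with $0<t_0\le1$.

For $0\le t\le1$ and $X\ne\emptyset$, we have $0\le\chi_t(X)<1$. Hence $|\chi_t(X)|\le1$ for all $X$ on a connected complex neighborhood $\mathcal O$ of $[0,1]$. The polynomial $t\mapsto\Xi(\chi_t)$ is bounded by one on $\mathcal O$, for every $n$ and every subprobability distribution $\pi$.

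There is an integer $M$ such that every holomorphic $\varphi$ on $\mathcal O$ satisfying $|\varphi|\le2$ and $|\varphi(t_0/j)|\le2/M$ for $j=1,\dots,M$ has $|\varphi(1)|\le\varepsilon$. Otherwise, Montel's theorem would give a holomorphic limit vanishing at every $t_0/j$ but not at $1$.

Use Proposition S3 to estimate the $M$ values $\Xi(\chi_{t_0/j})$ to within $1/M$. Choose any subprobability distribution consistent with these estimates, and return its value of $\Xi(\chi)$. ∎

### B. A test invariant under shifts

**Proposition S5.** *If $b<a\,d^{-w}$, then $N_{\max}=O(\log(1/\delta))$ for Haar-typical targets.*

*Proof.* Since $a>d^{-w-1}$, we can choose $a'<a$ and $b'>b$ with

$$a'>d^{-w-1},\qquad b'<a'd^{-w}.$$

For large $n$, $H_0$ implies $\pi(\emptyset)\ge a'$, and $H_1$ implies $\pi(\emptyset)\le b$. Put $G(T)=\sum_{S\subseteq T}\pi(S)$. All estimates below hold for every subprobability distribution $\pi$, so $\bar k$ can be fixed at the end.

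*Step 1: shifted profiles.* As in junta testing [14], color the sites independently and uniformly with $K\ge4w$ colors. Let $\mathcal A$ consist of the sets of at most $w$ colors. Write $\hat A$ for the set of sites whose color lies in $A$. For $|T|\le w$, define $h_T\in[0,d^w]^{\mathcal A}$ by

$$h_T(A)=d^{\,2|T\cap\hat A|-|T|-|A|}\,G(T\triangle\hat A).$$

Let $A_T$ be the set of colors on $T$. If the sites of $T$ have distinct colors, then

$$h_T(A)=d^{-|A\triangle A_T|}G(T\triangle\hat A),\qquad h_T(A_T)=G(\hat A_T\setminus T).$$

We always have $\pi(\emptyset)\le G\le1$. Moreover, $G(\hat A_T\setminus T)-\pi(\emptyset)$ has mean at most $w/K$.

Fix $K$ large. For each $|T|\le w$, with probability at least $0.9$, the vector $h_T$ then lies in $\mathcal Y_0$ under $H_0$ and in $\mathcal Y_1$ under $H_1$. These are the compact subsets of the cube defined by

$$\begin{aligned}\mathcal Y_0&=\{h:\ \exists A_0\ \forall A,\ \ h(A)\ge a'd^{-|A\triangle A_0|}\},\\ \mathcal Y_1&=\{h:\ \exists A_1\ \forall A,\ \ h(A)\le d^{-|A\triangle A_1|}\ \text{ and }\ h(A_1)\le b'\}.\end{aligned}$$

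They are disjoint. A common point would satisfy $a'\le h(A_0)\le d^{-|A_0\triangle A_1|}$. This forces $|A_0\triangle A_1|\le w$, and hence $h(A_1)\ge a'd^{-w}>b'$.

By Stone–Weierstrass, some polynomial $p$ has $|p|\le2$ on the cube, $p\ge1$ on $\mathcal Y_0$, and $p\le-1$ on $\mathcal Y_1$. Thus, for every $|T|\le w$,

$$\mathbb E\,p(h_T)\ge\tfrac12\ \text{ under }H_0,\qquad\mathbb E\,p(h_T)\le-\tfrac12\ \text{ under }H_1.\tag{S6}$$

*Step 2: an estimable average over shifts.* For a large integer $m$, put

$$\pi_m(T)=\sum_{S_1\cup\dots\cup S_m=T}\pi(S_1)\cdots\pi(S_m),\qquad\nu(T)=d^{-m|T|}\pi_m(T),\qquad Z=\sum_{|T|\le w}\nu(T).$$

Consider a monomial $\prod_{j=1}^\ell h(A_j)$ of $p$. Take $k=m+\ell$. For each color $x$, put $R_x=\{j\le\ell:x\in A_j\}$, and let $\chi=K^{-1}\sum_x\chi_{R_x}$. We claim that

$$d^{-\sum_j|A_j|}\,\Xi(\chi)=\sum_{|T|\le w}\nu(T)\,\mathbb E\prod_{j=1}^\ell h_T(A_j)+O\big(d^{-m}Z+d^{-m(w+1)}\big),\tag{S7}$$

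with a constant independent of $m$, $n$, and $\pi$.

After coloring, independently mark each site of color $x$ with probability $\theta_{R_x}\le\theta:=d^{\ell-m}$. Let $U$ be the marked set. In Eq. (S4), an unmarked site requires $X_i\subseteq R_x$, and a marked site requires $X_i\subseteq R_x^c$. Therefore

$$\Xi(\chi)=\mathbb E\Big[G(U)^m\prod_jG(U\triangle\hat A_j)\Big]=\sum_T\pi_m(T)\,\mathbb E\Big[\mathbf 1_{T\subseteq U}\prod_jG(U\triangle\hat A_j)\Big].$$

The terms with $|T|>w$ total at most $\theta^{w+1}$. For $|T|\le w$, the probability that $T\subseteq U$, given the colors on $T$, is

$$\big(1+O(d^{-m})\big)\,d^{-m|T|}\prod_jd^{\,2|T\cap\hat A_j|-|T|}.$$

Condition on these colors and on $T\subseteq U$. The events $S\subseteq U\triangle\hat A_j$ and $S\subseteq T\triangle\hat A_j$ can differ only if $S\setminus T$ meets $U$ and lies in $U\cup\hat A_j$. Each site outside $T$ independently lies in $U\cup\hat A_j$ with probability at most $\theta+w/K\le1/2$. With $y=|S\setminus T|$, the events differ with probability at most $y\theta2^{1-y}\le\theta$. Replacing $U$ by $T$ in the product of the $G$'s thus changes its conditional mean by at most $\ell\theta$. This proves Eq. (S7).

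*Step 3: the decision.* Sum Eq. (S7) over the monomials of $p$, with their coefficients. We obtain a finite linear combination $Y$ of quantities covered by Lemma S4, with

$$Y=\sum_{|T|\le w}\nu(T)\,\mathbb E\,p(h_T)+O\big(d^{-m}Z+d^{-m(w+1)}\big).$$

Under $H_0$, we have $Z\ge\nu(\emptyset)\ge a'^m$. Since $a'>d^{-w-1}$, Eq. (S6) shows that for a large fixed $m$,

$$Y\ge a'^m/3\ \text{ under }H_0,\qquad Y\le a'^m/6\ \text{ under }H_1.$$

Take $\bar k=m+\deg p$. Estimate $Y$ to within $a'^m/24$, and accept if the estimate exceeds $a'^m/4$. ∎

## IV. Fidelity estimation from pairs of copies

Let $\Gamma(x)=\sum_S\pi(S)x^{|S|}$, so that $\Gamma(0)=\pi(\emptyset)$. The single-copy Haar score estimates $\Gamma$ at the point $\alpha_1=1/(d+1)$. We show that pairs of copies give access to an interval of points, up to a sparse correction. We then extrapolate to zero. The link between Pauli errors and such population-recovery problems appears in Ref. [15].

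*Proof of Theorem 2.* Take $\bar k=2$. For $t\in[1/2,1]$, each site independently measures its two qudits in a joint Haar-random basis with probability $t$. Otherwise, it measures them in two independent Haar-random bases. With $\alpha_2=1/(d^2+1)$, the resulting admissible kernel $\chi$ takes the values

$$\alpha=t\alpha_2+(1-t)\alpha_1\ \text{ on singletons},\qquad\beta=t\alpha_2+(1-t)\alpha_1^2\ \text{ on }\{1,2\}.$$

Put $\gamma=\beta-\alpha^2$, which is nonnegative by convexity. All of $\alpha,\beta,\gamma$ lie in $[0,\alpha_1]$. Define

$$u_J=\sum_{S\supseteq J}\pi(S)\alpha_1^{|S|},\qquad y_J=\sum_{S,S'\supseteq J}\pi(S)\pi(S')\,\alpha^{|S\triangle S'|}\beta^{|S\cap S'|-|J|}\gamma^{|J|}.$$

Both have the form (S4). For $u_J$, use $k=1$, the Haar kernel, and $\chi'(X)=\alpha_1\mathbf 1_{X=\{1\}}$. For $y_J$, use $\chi$ and $\chi'(X)=\gamma\mathbf 1_{X=\{1,2\}}$. Expanding $\alpha^2=\beta-\gamma$ at each site of $S\cap S'$ gives

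$$\Gamma(\alpha)^2=\sum_J(-1)^{|J|}y_J.\tag{S8}$$

*Sparsity.* Since $\alpha_1\le1/3$, we have $\sum_Ju_J\le1$ and $u_J\le3^{-|J|}$. Put $\tilde u_J=\sum_{S\supseteq J}\pi(S)2^{-|S|}$, so that $\sum_J\tilde u_J\le1$. Because $\alpha_1^{2/3}\le1/2$,

$$\alpha_1^{|S\cup S'|}\le2^{-|S|}\alpha_1^{|S'|/3}.$$

Hölder's inequality then gives

$$0\le y_J\le\tilde u_J\,u_J^{1/3}.\tag{S9}$$

Fix a small $\theta>0$, and let $j_0=\lceil\log_3(1/\theta)\rceil$. Estimate all $u_J$ and $y_J$ with $|J|\le j_0$ to within $\theta^2$. Let $\mathcal F$ contain those $J$ for which the estimate of $u_J$ is at least $2\theta$. Then $|\mathcal F|\le1/\theta$, and $u_J\le3\theta$ for every $J\notin\mathcal F$.

By Eq. (S9), restricting Eq. (S8) to $\mathcal F$ and inserting the estimates causes error at most $\theta+(3\theta)^{1/3}$. We thus obtain $\Gamma(\alpha)$ to within $2\theta^{1/6}$.

*Extrapolation.* Use $\ell+1$ equally spaced values of $t$ in $[1/2,1]$. The corresponding nodes $\alpha$ are equally spaced in a fixed interval $I\subset(0,1/3]$. Since $|\Gamma|\le1$ on the unit disk, Cauchy's estimate gives $|\Gamma^{(\ell+1)}|/(\ell+1)!\le(3/2)^{\ell+1}$ on $[0,1/3]$. Lagrange interpolation therefore recovers $\Gamma(0)$ with error at most $2^{-\ell-1}$. The absolute values of its weights sum to at most

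$$\sum_{j=0}^\ell\frac{3^{-\ell}}{(|I|/\ell)^\ell\,j!\,(\ell-j)!}\le\Big(\frac{2e}{3|I|}\Big)^\ell.$$

Choosing $\ell=O(\log(1/\varepsilon))$ and $\theta=\varepsilon^{O(1)}$ gives $\Gamma(0)$ to within $\varepsilon/2$.

*Targets and cost.* Apply Proposition S3 simultaneously to all nodes with $\ell\le n$ and all sets with $|J|\le c_1n$. For small $c_1$, the exceptional targets still have measure $e^{-\Omega(n)}$. This target set does not depend on $\varepsilon$ or $\delta$.

Suppose $\varepsilon\ge e^{-c_2n}$, with $c_2$ small. Then $j_0\le c_1n$, $\ell\le n$, the biases are below $\theta^2/2$, and $|\Gamma(0)-F(\rho)|\le\varepsilon/2$. The same records serve every $J$, so the number of copies is

$$O\big(\ell\,C^{j_0}\theta^{-4}\log(\ell n^{j_0}/\delta)\big)=\varepsilon^{-O(1)}\log(n/\delta).$$

If $\varepsilon<e^{-c_2n}$, take $k=1$, the Haar kernel, $J=[n]$, and $\chi'(X)=\mathbf 1_{X=\emptyset}$. By Eq. (S5), $f+\lambda^n$ is an unbiased estimator of $F(\rho)$ for every target. It is bounded by $C^n\le\varepsilon^{-O(1)}$, so the same cost bound holds. ∎

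## V. Hard states and the logarithmic lower bound

### A. Approximate symmetries of a local measurement

Let $v\ge2$ be an integer and, in this section, put $q=v^k$. Let $s$ be a random unit vector in $(\mathbb C^v)^{\otimes k}$ with $\mathbb EP_s=\mathbb I/q$. Every nontrivial permutation $\tau$ of its legs satisfies

$$\mathbb E\|\tau s-s\|^2=2-2\operatorname{Tr}(\tau)/q\ge1.\tag{S10}$$

Let $\sigma$ permute the $2k$ legs of $s\otimes s$, with each half indexed by $[k]$. For $g,h\in\{1,2\}$, the legs sent from half $g$ to half $h$ define a bijection $\sigma_{gh}$ between two subsets of $[k]$. Call $\sigma$ *balanced* if each of these four *components* has equal domain and range. In that case, extend each component by the identity to a permutation of $[k]$.

Let $c_g$ count the cycles of $\sigma$ contained in half $g$. Let $\sigma^{(g)}$ be the permutation of half $g$ obtained by deleting the other half from every cycle. Then $\operatorname{Tr}_1\sigma=v^{c_1}\sigma^{(2)}$ and $\operatorname{Tr}_2\sigma=v^{c_2}\sigma^{(1)}$. With $\phi(s)=|\langle0^k|s\rangle|^2$, define

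$$t(\sigma)=\mathbb E\langle s\otimes s|\sigma|s\otimes s\rangle,\qquad t^{(g)}(\sigma)=q\,\mathbb E\big[\phi(s)\langle s|\sigma^{(g)}|s\rangle\big],\qquad\Delta(\sigma)=1-|t(\sigma)|.$$

Both $t$ and $t^{(g)}$ have modulus at most one.

**Lemma S6.** *There are absolute constants $\Delta_0,C>0$ such that:*

*(a) If $\Delta(\sigma)\le\Delta_0$, then $\sigma$ is balanced.*

*(b) If $\sigma,\sigma'$ are balanced and $\Delta(\sigma)+\Delta(\sigma')\le2\Delta_0$, then all their components commute.*

*(c) If $\sigma$ is balanced, then $|t^{(g)}(\sigma)-t(\sigma)|\le Cq\sqrt{\Delta(\sigma)}$ for $g=1,2$.*

*Proof.* Put $\epsilon(s)=1-|\langle s\otimes s|\sigma|s\otimes s\rangle|^2$, so that $\mathbb E\epsilon\le2\Delta(\sigma)$. Write $\approx$ for distance $O(\sqrt{\epsilon(s)})$, with an absolute constant.

Let $\tau:X\to X'$ be a component. Lemma S1 gives $\operatorname{Tr}(\tau s_X\tau^\dagger s_{X'})\ge1-\epsilon$. A top eigenvector $u$ of $s_X$ therefore satisfies $\langle u|s_X|u\rangle\ge1-\epsilon$ and $\langle\tau u|s_{X'}|\tau u\rangle\ge1-2\epsilon$. Hence, for unit vectors $y,y'$ on the complementary legs,

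$$s\approx u\otimes y,\qquad s\approx\tau u\otimes y'.\tag{S11}$$

(a) Suppose $X\ne X'$, and put $Y=X\setminus X'$. This set is nonempty and disjoint from $\tau Y$. By Eq. (S11), the marginal of $u\otimes y$ on the complement of $X'$ has an eigenvalue $1-O(\epsilon)$. That marginal has $u_Y$ as a tensor factor, so $u_Y$ also has an eigenvalue $1-O(\epsilon)$. Let $x$ be its eigenvector.

Equation (S11) shows that $s$ is approximately fixed by $P_x$ on $Y$ and by $P_{\tau x}$ on $\tau Y$. Thus $s\approx x\otimes\tau x\otimes y''$ for some $y''$. The last vector is invariant under the permutation exchanging $Y$ and $\tau Y$ through $\tau$. Equation (S10) gives $1\le C\Delta(\sigma)$.

(b) If $X=X'$, Eq. (S11) gives $\tau s\approx\lambda s$ for a phase $\lambda$ depending on $s$. For any two components $\tau,\tau'$ of $\sigma$ or $\sigma'$, it follows that

$$\mathbb E\|\tau\tau's-\tau'\tau s\|^2\le C\big(\Delta(\sigma)+\Delta(\sigma')\big).$$

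Apply Eq. (S10) to their commutator.

(c) Let $e^{i\vartheta}$ be the phase of $t(\sigma)$. Then $\mathbb E\|(\sigma-e^{i\vartheta})(s\otimes s)\|^2=2\Delta$. Take the component along the invariant vector $|0^{2k}\rangle$, and use $\mathbb E\phi^2\ge q^{-2}$. This gives $|1-e^{i\vartheta}|\le q\sqrt{2\Delta}$, so $|t-1|\le Cq\sqrt\Delta$.

For balanced $\sigma$, the components $\sigma_{12},\sigma_{21}$ act on a common set, and $\sigma_{11},\sigma_{22}$ act on its complement. Hence $\sigma^{(2)}=\sigma_{22}\sigma_{12}\sigma_{21}$, and similarly for $\sigma^{(1)}$. So $\sigma^{(g)}s\approx\lambda s$ for some phase $\lambda$. The component along $|0^k\rangle$ gives $|1-\lambda|\sqrt\phi=O(\sqrt\epsilon)$. Therefore

$$\phi\,\big|\langle s|\sigma^{(g)}|s\rangle-1\big|=O(\sqrt\epsilon).$$

Since $q\,\mathbb E\phi=1$, we obtain $|t^{(g)}-1|\le Cq\sqrt\Delta$. ∎

### B. A reset at an unknown location

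Assume $b\ge a\,d^{-w}$. Since $b<a$, we have $w\ge1$. Put $v=d^w$, and group the sites into $n'=\lfloor n/w\rfloor$ blocks of size $w$. Any leftover sites form a block labeled $0$. For $1\le i\le n'$ and auxiliary unit vectors $\psi_{i,1},\dots,\psi_{i,v-1}$, define

$$\omega_{0,i}=\frac1v\Big(P+\sum_{j=1}^{v-1}P_{\psi_{i,j}}\Big),\qquad\omega_{1,i}=|0\rangle\langle0|_i\otimes\operatorname{Tr}_iP.$$

For a label $x=(H,i)$ with $H\in\{0,1\}$, put

$$\rho_x=av\,\omega_x+(1-av)\,\mathbb I/D.$$

These are states because $av\le1$, and $F(\rho_{0,i})\ge a$.

If $\varrho_i$ is the marginal of $P$ on block $i$, then $F(\omega_{1,i})=\langle0|\varrho_i^2|0\rangle$. By the Haar second moment, all $\varrho_i$ are within $D^{-1/4}$ of $\mathbb I/v$, except with probability $O(nD^{-1/2})$. On that event,

$$F(\rho_{1,i})\le a/v+O(D^{-1/4})\le b+O(D^{-1/4}).\tag{S12}$$

For a product POVM on a batch of size $k$, let $p_x$ be the outcome density of $\rho_x^{\otimes k}$ relative to the outcome law of the maximally mixed input. Inner products of densities refer to this reference law.

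**Proposition S7.** *For Haar-typical targets, the auxiliary vectors can be chosen so that, for every $k\le\log n$ and every product POVM,*

$$\|p_x\|_2^2\le C^k,\qquad\Big\|\sum_x\zeta_xp_x\Big\|_2^2\le C^k\|\zeta\|_2\tag{S13}$$

*for all real $\zeta$ with $\sum_x\zeta_x=0$ and $\|\zeta\|_1\le2$.*

*Proof.* Expand $\rho_x^{\otimes k}$ according to which copies are maximally mixed. On the remaining copies, the measurement is again a product POVM with the same reference law. By convexity, it suffices to treat $\omega_x$.

Refining each block POVM spectrally can only increase the left sides of Eq. (S13). We may therefore assume that block $j\ge1$ measures $qP_s\,\mu_j(ds)$ with $\mathbb E_{\mu_j}P_s=\mathbb I/q$, and likewise for block $0$. Write $t_j,t_j^{(g)},\Delta_j$ for the quantities of Lemma S6 at block $j$.

Draw $\psi$ and the auxiliary vectors by normalizing independent standard Gaussian vectors. Let $\tilde p_x$ be the density obtained by dividing them by $\sqrt D$ instead. By Eq. (S1), $p_x=(1+O(kD^{-1/4}))\tilde p_x$ pointwise, except with probability $O(nD^{-1/2})$.

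The inner product $\langle\tilde p_x,\tilde p_{x'}\rangle$ is an average of Gaussian polynomials with $4k$ legs. The average is over the component of $\omega_{0,i}$ chosen in each copy. The coefficient tensor is

$$\bigotimes_j\mathbb E_{\mu_j}[Y_j\otimes Y_j'].\tag{S14}$$

Here $Y_j=\phi(s)\mathbb I$ if $x=(1,j)$, and $Y_j=P_s$ otherwise. The factor $Y_j'$ is defined in the same way from $x'$.

*Step 1: concentration, uniformly over measurements.* We claim that, except with probability $e^{-n}$,

$$|{:}T{:}|\le e^{O(\log^2n)}\tag{S15}$$

for every unit tensor $T$ that is a product over blocks and has at most $4\log n$ legs, whichever Gaussian vectors are inserted.

Each local tensor has dimension $n^{O(1)}$. A product of $1/(4n)$-nets of the local unit spheres therefore has $\exp(n^{O(1)})$ elements. By multilinearity, the supremum is at most twice the maximum over this net. Equation (S2), with $p$ a sufficiently large power of $n$, and a union bound prove Eq. (S15).

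Expand the inner product by Wick's theorem. The complete contractions give its expectation. Consider an incomplete contraction at a block $j\ge1$ with $Y_j=Y_j'=P_s$. Pair it with a unit tensor $y$. This tensor meets one of the four vectors $s,s,\bar s,\bar s$ along a nonempty set $U$. By Lemma S1 and $\mathbb Es_U=\mathbb I/v^{|U|}$, the pairing has modulus at most $v^{-|U|/2}$.

The contracted local tensor thus has norm at most $v^{-1/2}$ at all but at most three blocks. At those blocks its norm is at most $q^2$. There are $e^{O(\log^2n)}$ contractions. On the event (S15), all product POVMs therefore satisfy

$$\big|\langle\tilde p_x,\tilde p_{x'}\rangle-\mathbb E\langle\tilde p_x,\tilde p_{x'}\rangle\big|\le e^{-cn},\tag{S16}$$

where the expectation is taken with the POVM held fixed.

*Step 2: the expectation.* Let $x=(H,i)$ and $x'=(H',i')$ with $i\ne i'$. Wick's formula gives

$$\mathbb E\langle\tilde p_x,\tilde p_{x'}\rangle=\sum_{\sigma\in S_{2k}}v^{c_1+c_2-2k}\,\hat t_i(\sigma)\,\hat t_{i'}(\sigma)\prod_{j\ne i,i'}t_j(\sigma).\tag{S17}$$

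Here $\hat t_i=t_i$ if $H=0$, and $\hat t_i=t_i^{(2)}$ if $H=1$. Similarly, $\hat t_{i'}$ is $t_{i'}$ or $t_{i'}^{(1)}$.

To verify this, first take $H=0$. The chosen Gaussian vector must be constant along each cycle of $\sigma$. A cycle meeting both halves must carry the target, since $i\ne i'$. Averaging the choices in the first half gives $v^{c_1-k}$. For $H=1$, the local factor in Eq. (S14) instead gives

$$\mathbb E\big[\phi(s)\operatorname{Tr}((\mathbb I\otimes P_s)\sigma)\big]=v^{c_1-k}\,t_i^{(2)}(\sigma).$$

The second half is treated in the same way.

*Step 3: few permutations contribute.* Call $\sigma$ *significant* if $\sum_{j=1}^{n'}\Delta_j(\sigma)\le\Delta_0n'$. The other permutations contribute at most $(2k)!\,e^{2-\Delta_0n'}\le e^{-cn}$ to Eq. (S17).

Every significant permutation is balanced by Lemma S6(a). For any two of them, some block has $\Delta_j(\sigma)+\Delta_j(\sigma')\le2\Delta_0$. By Lemma S6(b), the components of all significant permutations generate an abelian subgroup of $S_k$.

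A transitive abelian permutation group acts regularly. The order of our subgroup is therefore at most the product of its orbit sizes, which is at most $2^k$. A balanced permutation is determined by its four components and the domain of $\sigma_{12}$. Hence there are at most $32^k$ significant permutations.

Let $G_0$ be the sum (S17) with every $\hat t$ replaced by $t$. It does not depend on $x,x'$, and $|G_0|\le C^k$. By Lemma S6(c), the significant terms of the two sums differ by at most $e_i+e_{i'}$, where

$$e_i=Cq\sum_{\sigma\text{ significant}}\sqrt{\Delta_i(\sigma)}\,\exp\Big(-\sum_{j=1}^{n'}\Delta_j(\sigma)\Big).$$

Since $\sqrt y\,e^{-y}\le1$ for $y\ge0$, we have $\|e\|_2\le C^k$.

For $i=i'$, the factor at block $i$ in Eq. (S14) is positive with trace at most $q^2$. The expectation is then at most $q^2\sum_\sigma\prod_{j\ne i}|t_j(\sigma)|\le C^k$.

Use Eq. (S16), and absorb all exponentially small errors into $e$. We obtain

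$$|\langle p_x,p_{x'}\rangle-G_0|\le\begin{cases}e_i+e_{i'},&i\ne i',\\ C^k,&i=i'.\end{cases}$$

This proves the first bound in Eq. (S13). In the second, $G_0$ cancels because $\sum_x\zeta_x=0$. The remainder is at most $C\|\zeta\|_1\|\zeta\|_2\|e\|_2+2C^k\|\zeta\|_2^2$, as required.

All the events used have probability $1-e^{-\Omega(n)}$. By Fubini's theorem, suitable auxiliary vectors exist for a set of targets of that measure. ∎

### C. Adaptation between batches

**Proposition S8.** *If $b\ge a\,d^{-w}$, then $N_{\exp}=\Omega(\log n)$ for Haar-typical targets, uniformly over $\delta\le\delta_\star$.*

*Proof.* First consider a protocol that never uses more than $N_0=\lfloor c\log n\rfloor$ copies. Under hypothesis $H$, choose $i$ uniformly once and supply copies of $\rho_{H,i}$.

Let $\mathbb E_*$ denote expectation over the seed and the record for the maximally mixed input. Let $L_x$ be the likelihood ratio of the current record under $\rho_x$, and put $\bar L_H=\sum_iL_{H,i}/n'$. If $N$ copies have been used so far, Eq. (S13) makes $L_x^2C^{-N}$ a supermartingale. Thus $\mathbb E_*L_x^2\le C^{N_0}$.

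Put $\bar L=\min(\bar L_0,\bar L_1)$. When $\bar L>0$, the two predictive densities for the next round differ by $\sum_x\zeta_xp_x$, where

$$\zeta_{H,i}=(-1)^H\frac{L_{H,i}}{n'\bar L_H},\qquad\bar L\,\|\zeta\|_2\le\frac1{n'}\Big(\sum_xL_x^2\Big)^{1/2}.$$

The round increases $\mathbb E_*|\bar L_0-\bar L_1|$ by at most $\mathbb E_*\big[\bar L\,\|\sum_x\zeta_xp_x\|_1\big]$. By Eq. (S13), Cauchy–Schwarz, and $\mathbb E_*\bar L\le1$, this is at most

$$C^{N_0/2}\big(\mathbb E_*[\bar L\,\|\zeta\|_2]\big)^{1/2}\le C^{N_0}(2/n')^{1/4}.$$

There are at most $N_0$ rounds. For small $c$, the total variation distance between the two record distributions therefore tends to zero.

By Eq. (S12), mixing $\rho_{1,i}$ with weight $O(D^{-1/4})$ of a state orthogonal to $\psi$ places it in $H_1$. This changes the record distribution by $O(N_0D^{-1/4})$, so the conclusion holds for states satisfying the promises exactly.

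Finally, put $\eta=(1-2\delta_\star)/4$. Suppose a protocol has error at most $\delta_\star$ and worst-case expected cost at most $\eta N_0$. Stop it before any round that would exceed $N_0$ copies. By Markov's inequality, each error probability increases by at most $\eta$. The two record distributions would then have total variation distance at least $2\eta$, a contradiction. ∎

## VI. Matching the bounds

*Proof of Theorem 1.* Proposition S5 gives the upper bound when $b<a\,d^{-w}$. Theorem 2, with $\varepsilon=(a-b)/3$, gives $N_{\max}=O(\log(n/\delta))$ for all thresholds.

For the dependence on $\delta$, compare $P$ with $\rho=bP+(1-b)P'$, where $P'$ is a state orthogonal to $P$. Then $\rho^{\otimes k}\succeq b^kP^{\otimes k}$ for every $k$. Let a protocol have error at most $\delta$ and worst-case expected cost $\bar N$, and put $\eta=\frac12-\delta_\star$. On input $P$, it accepts within $\bar N/\eta$ copies with probability at least $1/2$. On input $\rho$, it therefore accepts with probability at least $\frac12b^{\bar N/\eta}$. Since $F(\rho)=b$,

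$$\bar N\ge\eta\,\frac{\log(1/(2\delta))}{\log(1/b)}=\Omega\big(\log(1/\delta)\big),$$

uniformly over $\delta\le\delta_\star$.

This matches the upper bound in the first phase. Together with Proposition S8, it gives $N_{\exp}=\Omega(\log(n/\delta))$ in the second. Intersecting the finitely many target families completes the proof. ∎
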